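\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title[Bessel-type power series identity]{A short proof of a Bessel-type power series identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A power series identity conjectured by Lehner, Wettig, Guhr and Wei in 2008 was established by He in 2018, with an extra complex parameter, by means of integrals over unitary groups. An elementary proof of He's identity is given. For non-integer values of the parameter, the normalized coefficients of one side are shown to be the values of a polynomial, which is recognized as the Vandermonde product from its top-degree part and its zeros. Integer values follow by continuity. No integrals or determinant evaluations are needed.
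\end{abstract}
\maketitle

\section{Introduction}
The Leutwyler--Smilga integral is a Bessel-type integral over the unitary group which gives a finite-volume partition function in quantum chromodynamics \cite{LS92}. Lehner, Wettig, Guhr and Wei reduced the evaluation of its supersymmetric version to an identity between two power series, which they proved for two and three variables and conjectured in general \cite{LWGW08}. The conjecture was settled by He, who also extended it by a complex parameter \cite{He18}.

For a vector $\mathbf{k}$ of any length, put $\Delta(\mathbf{k})=\prod_{i<j}(k_i-k_j)$, $|\mathbf{k}|=\sum_i k_i$ and $\mathbf{z}^{\mathbf{k}}=\prod_i z_i^{k_i}$. Fix non-negative integers $m,n$ and let $N=m+n$. A vector of length $N$ is split into the blocks $\mathbf{k}_1=(k_1,\dotsc,k_m)$ and $\mathbf{k}_2=(k_{m+1},\dotsc,k_N)$. Sums over $\mathbf{k}$ run through $\mathbf{N}^N$, where $\mathbf{N}=\{0,1,2,\dotsc\}$.

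The purpose of this note is to give a short proof of He's result.
\begin{theorem}[{\cite[Theorem 1]{He18}}]
\label{thm: main}
For every $s\in\mathbf{C}$ and every $\mathbf{z}\in\mathbf{C}^N$,
\begin{equation}
\label{eq: identity}
\begin{split}
&\sum_{\mathbf{k}}\frac{\Delta(\mathbf{k})}{\prod_i k_i!\,\Gamma(k_i-s+1)}\mathbf{z}^{\mathbf{k}}
\\&\qquad=\sum_{\mathbf{k}}\frac{\Delta(\mathbf{k}_1)\Delta(\mathbf{k}_2)}{\prod_i k_i!\,\Gamma(k_i-s+1)}
\Biggl(\prod_{i\leq m<j}\frac{z_i-z_j}{k_i+k_j-s+1}\Biggr)\mathbf{z}^{\mathbf{k}}.
\end{split}
\end{equation}
\end{theorem}
When $s$ is a positive integer, a denominator $k_i+k_j-s+1$ may vanish. Such a term is read as $0$, in agreement with \cite{He18}, where the sums are then over $k_i\geq s$. It is checked below that this is also the value obtained by continuity in $s$.

The proof takes place on the level of coefficients. For $s\notin\mathbf{Z}$, multiplication by $z_i-z_j$ acts on them as a difference operator, and this operator removes the pole along $k_i+k_j-s+1=0$. The operators commute, so each pole can be treated separately, and their product leaves a polynomial. This polynomial has top-degree part $\Delta(\mathbf{k})$, and it vanishes at enough lattice points to rule out any terms of lower degree.

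The case $s=0$ is Conjecture D.1 of \cite{LWGW08}, the step on which their formula for the integral over the unitary supergroup \cite[Eq.~2]{LWGW08} was conditional.

The argument in \cite{He18} combines Harish-Chandra's integration formula for the Cartan decomposition with two unitary integrals known from character expansions, an extension of Andr\'eief's formula and a Cauchy--Vandermonde determinant. A separate induction then fixes a constant. When $m=n$ there is also a route through determinants. Cauchy's determinant and the two-variable case convert \eqref{eq: identity} into a relation between determinants of Bessel functions, which Akemann and Damgaard proved by matching Laplace expansions \cite[Eq.~2.3]{AD00} and which was placed in the theory of KdV $\tau$-functions in \cite{BMM01}. None of these results is used here.

Three ingredients of the present proof have earlier sources. The two-variable computation \eqref{eq: two variables} is the one in \cite[Eq.~D3]{LWGW08} and \cite[Section 4]{He18}. The factorization \eqref{eq: factorization} is the familiar residue computation for Cauchy-type products (see \cite[Lemma 2]{BF94} for the corresponding determinant). Finally, recognizing a polynomial from its top-degree part and its zeros is a standard use of Newton interpolation; compare the treatment of symmetric polynomials by Knop and Sahi \cite{KS96}.

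\section{Difference Operators}
\label{sec: operators}
This section rewrites \eqref{eq: identity} in terms of rational functions of $\mathbf{k}$.

For fixed $s$, the numbers $1/\Gamma(k_i-s+1)$ and the reciprocals of the non-zero numbers $k_i+k_j-s+1$ are bounded on $\mathbf{N}^N$. Because of the factorials $k_i!$, both sums in \eqref{eq: identity} converge absolutely for all $\mathbf{z}$. It is therefore enough to compare them as formal power series.

Assume until the last step of the proof that $s$ is a fixed complex number which is not an integer. For a rational function $g(\mathbf{k})$ whose denominator has no zero in $\mathbf{Z}^N$, define
\begin{equation*}
F(g)=\sum_{\mathbf{k}}\frac{g(\mathbf{k})}{\prod_i k_i!\,\Gamma(k_i-s+1)}\mathbf{z}^{\mathbf{k}}.
\end{equation*}
Let $\mathbf{e}_i$ be the $i$th standard basis vector, and define operators on rational functions by
\begin{equation*}
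(T_ig)(\mathbf{k})=k_i(k_i-s)\,g(\mathbf{k}-\mathbf{e}_i).
\end{equation*}
They commute, since they act on different variables. Shifting the index $k_i$ and using $\Gamma(x+1)=x\Gamma(x)$ gives
\begin{equation*}
z_iF(g)=F(T_ig),
\end{equation*}
where the terms with $k_i=0$ on the right vanish because of the factor $k_i$.

For $i\leq m<j$ write $\ell_{ij}=k_i+k_j-s+1$, which has no zero in $\mathbf{Z}^N$, and set
\begin{equation*}
c=\frac{\Delta(\mathbf{k}_1)\Delta(\mathbf{k}_2)}{\prod_{i\leq m<j}\ell_{ij}},
\qquad
r=\Biggl(\prod_{i\leq m<j}(T_i-T_j)\Biggr)c.
\end{equation*}
The left side of \eqref{eq: identity} is $F(\Delta)$, and the right side is
\begin{equation}
\label{eq: right side}
F(c)\prod_{i\leq m<j}(z_i-z_j)=F(r).
\end{equation}
Thus, the task is to show that $r=\Delta$.

\section{Proof of Theorem \ref{thm: main}}
\label{sec: proof}
The function $r$ is identified in three steps, by examining its poles, its top-degree part and its zeros. The first two steps are stated as lemmas.

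\begin{lemma}
\label{lemma: poles}
The rational function $r$ is a polynomial.
\end{lemma}
\begin{proof}
Say that a rational function has a \emph{pole of type $(i,j)$} if its denominator, in lowest terms, is divisible by $\ell_{ij}+t$ for some $t\in\mathbf{Z}$. Since $r$ is a sum of polynomial multiples of integer translates of $c$, its denominator is a product of such factors. So it suffices to fix $i\leq m<j$ and show that $r$ lies in the ring $R$ of rational functions with no pole of type $(i,j)$. Each of $T_1,\dotsc,T_N$ maps $R$ into itself.

Collect the factors of $c$ which involve $k_i$ or $k_j$. Since $k_p-k_i=\ell_{pj}-\ell_{ij}$ for $p\leq m$ and $k_q-k_j=\ell_{iq}-\ell_{ij}$ for $q>m$, this gives
\begin{equation}
\label{eq: factorization}
c=\frac{b}{\ell_{ij}}
\prod_{\substack{p\leq m\\p\neq i}}\left(1-\frac{\ell_{ij}}{\ell_{pj}}\right)
\prod_{\substack{q>m\\q\neq j}}\left(1-\frac{\ell_{ij}}{\ell_{iq}}\right),
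\end{equation}
where $b\in R$ depends on neither $k_i$ nor $k_j$. Multiplying out shows that $c-b/\ell_{ij}\in R$. Moreover,
\begin{equation}
\label{eq: two variables}
(T_i-T_j)\frac{b}{\ell_{ij}}
=b\,\frac{k_i(k_i-s)-k_j(k_j-s)}{k_i+k_j-s}
=(k_i-k_j)\,b\in R.
\end{equation}
Hence $(T_i-T_j)c\in R$. As the operators commute, $r$ is obtained from $(T_i-T_j)c$ by applying the remaining factors $T_p-T_q$, and so $r\in R$.
\end{proof}

\begin{lemma}
\label{lemma: leading form}
The homogeneous part of $r$ of top degree is $\Delta(\mathbf{k})$.
\end{lemma}
\begin{proof}
The \emph{leading form} of a non-zero rational function is the quotient of the top-degree homogeneous parts of its numerator and denominator. It is unchanged by translations of $\mathbf{k}$. Thus $T_i$ multiplies the leading form by $k_i^2$, and for $i\neq j$ the operator $T_i-T_j$ multiplies it by $k_i^2-k_j^2\neq0$. The leading form of $r$ is therefore
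\begin{equation*}
\Delta(\mathbf{k}_1)\Delta(\mathbf{k}_2)\prod_{i\leq m<j}\frac{k_i^2-k_j^2}{k_i+k_j}=\Delta(\mathbf{k}).\qedhere
\end{equation*}
\end{proof}

The zeros which are needed to finish the proof come from the absence of terms of low degree in $\mathbf{z}$ on either side of \eqref{eq: identity}.

\begin{proof}[Proof of Theorem \ref{thm: main}]
First let $s\notin\mathbf{Z}$, and put
\begin{equation*}
d=\binom{N}{2}=\binom{m}{2}+\binom{n}{2}+mn.
\end{equation*}
A sum of $N$ distinct non-negative integers is at least $d$, so $\Delta$ vanishes on the set $S=\{\mathbf{k}\in\mathbf{N}^N:|\mathbf{k}|<d\}$. For the same reason, every term of $F(c)$ has degree at least $\binom{m}{2}+\binom{n}{2}$. By \eqref{eq: right side}, every term of $F(r)$ then has degree at least $d$. The factors $1/\Gamma(k_i-s+1)$ are non-zero, so $r$ also vanishes on $S$.

By Lemmas \ref{lemma: poles} and \ref{lemma: leading form}, $r-\Delta$ is a polynomial of total degree less than $d$, and so it has an expansion
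\begin{equation*}
r(\mathbf{k})-\Delta(\mathbf{k})=\sum_{\mathbf{a}\in S}\gamma_{\mathbf{a}}\binom{k_1}{a_1}\dotsm\binom{k_N}{a_N}.
\end{equation*}
If some $\gamma_{\mathbf{a}}$ were non-zero, choose one with $|\mathbf{a}|$ minimal and set $\mathbf{k}=\mathbf{a}$. The left side would be $0$ and the right side $\gamma_{\mathbf{a}}$, a contradiction. Hence $r=\Delta$, which proves \eqref{eq: identity} for $s\notin\mathbf{Z}$.

Now let $s_0\in\mathbf{Z}$. Only finitely many terms in \eqref{eq: identity} contribute to a given monomial, so it suffices to check that each term is continuous in $s$ at $s_0$. This is clear except for a term on the right in which $\Delta(\mathbf{k}_1)\Delta(\mathbf{k}_2)\neq0$ and some number $t\geq1$ of the $\ell_{ij}$ vanish at $s_0$. The entries within each block are then distinct, so these $t$ pairs $(i,j)$ are disjoint. For each of them, $k_i-s_0+1=-k_j$ and $k_j-s_0+1=-k_i$ are both zeros of $1/\Gamma$. The term is thus $O(|s-s_0|^{2t-t})$ and tends to $0$, its assigned value.
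\end{proof}

\end{document}
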